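\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\vol}{vol}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Hs}{H_{\mathrm{sup}}}
\newcommand{\Hd}{H_{\mathrm{dem}}}

\title{Optimal Data Placement with Small Blow-Up for Arbitrarily Many Clients
at a Constant Number of Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Angel, Bampis, Pollatos and Zissimopoulos showed that non-metric data placement with a constant
number of clients can be solved at optimal cost if every cache may be exceeded by
$\varepsilon l_{\max}$, where $l_{\max}$ is the largest object length. We obtain this guarantee
for any number of clients, provided that their caches lie at a constant number $\tau$ of sites.
Caches at one site have the same distances to the requesting clients and the same installation
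costs. Their capacities are arbitrary, and an object cannot be split among them. The algorithm is
deterministic. Its running time is a doubly exponential function $f(\tau,\varepsilon)$ times a
polynomial of fixed degree in the input size. With a larger function $f$, the blow-up of a cache
of capacity $C_j$ drops to $\varepsilon\min\{l_{\max},C_j\}$.
\end{abstract}

\section{Introduction}

A distributed storage system often has many machines but few locations. The cost of fetching a
file depends mainly on which locations hold it. Storage limits, however, apply to each machine
separately, and the machines at one location may differ greatly in size.

The \emph{data placement} problem (DP)~\cite{BR} models replication in such a system. Clients
request objects and own caches of limited capacity. One must decide which caches store each
object, so as to minimize the sum of access and installation costs. For $N$ objects of arbitrary
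lengths, $M$ clients and arbitrary distances, Angel, Bampis, Pollatos and
Zissimopoulos~\cite{ABPZ} find a placement of at most the optimal cost that exceeds each capacity
by at most $\varepsilon l_{\max}$. Their running time is $O(N^{2M+1}\varepsilon^{-M})$, so the
number of machines has to be constant.

One cannot reduce this number by merging the machines of a location. Two caches of capacity $3/2$
hold only two unit objects under any blow-up below $1/2$, whereas the merged cache holds three.
Nor can one round the lengths to a constant number of values, because the errors add up in a
large cache.

\medskip
\noindent\textbf{Our contributions.}
We replace the bound on the number of clients by a bound on the number $\tau$ of \emph{sites}. A
site is a set of caches with the same distances to the requesting clients and the same
installation costs. Demands, lengths, capacities and the number of caches are unrestricted, and
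distances need not be metric.

For every feasible instance we compute a placement of at most the optimal cost with blow-up
$\varepsilon l_{\max}$, in time $f(\tau,\varepsilon)|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is
the input size (Theorem~\ref{thm:main}). Since $\tau\le M$, this includes the case of a constant
number of clients. We then reduce the blow-up of cache $j$ to $\varepsilon\min\{l_{\max},C_j\}$,
so that it is small both additively and multiplicatively (Theorem~\ref{thm:min}).
Table~\ref{tab} compares the results. The functions $f$ are very large, and we make no claim of
practical efficiency.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
 & \textbf{restriction} & \textbf{cost} & \textbf{blow-up} & \textbf{time}\\
\hline
\cite{BRS} & metric & $10\,\OPT$ & $l_{\max}$ & polynomial\\
\cite{ABPZ} & $M$ clients & $\OPT$ & $\varepsilon l_{\max}$ & $O(N^{2M+1}\varepsilon^{-M})$\\
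\hline
Theorem~\ref{thm:main} & $\tau$ sites, any $M$ & $\OPT$ & $\varepsilon l_{\max}$
 & $f(\tau,\varepsilon)|\mathcal I|^{O(1)}$\\
Theorem~\ref{thm:min} & $\tau$ sites, any $M$ & $\OPT$ & $\varepsilon\min\{l_{\max},C_j\}$
 & $f(\tau,\varepsilon)|\mathcal I|^{O(1)}$\\
\hline
\end{tabular}
\smallskip
\caption{Data placement with non-uniform object lengths.}\label{tab}
\end{table}

\medskip
\noindent\textbf{Related work.}
Metric DP was introduced in~\cite{BR}. For non-uniform lengths it has a $10$-approximation with
blow-up $l_{\max}$~\cite{BRS}. For uniform lengths there are a
$(1+2e)$-approximation~\cite{Etesami} and an exact algorithm on ultrametrics~\cite{KPR}. A related
caching problem with uniform lengths is fixed-parameter tractable in the number of
caches~\cite{PS}.

Brinkop et al.~\cite{BCCJZ} attain the optimal objective value with a small additive violation,
in time $f(m,\varepsilon)|\mathcal I|^{O(1)}$, for integer programs with $m$ rows. They extend
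this to programs with small blocks and $m$ linking rows. The program of~\cite{ABPZ} has one
linking row per cache, so this approach also needs few caches.

For an unbounded number of machines, the closest results concern scheduling. Buchem et
al.~\cite{BRVW} obtain additive error $\varepsilon l_{\max}$ for load balancing with a constant
number of distinct target intervals. Jansen, Ohnesorge and Schumacher~\cite{JOS} give additive
schemes with running time $f(\varepsilon)|\mathcal I|^{O(1)}$ on identical machines, and extend
them to few distinct speeds. In these problems the set of jobs to be packed is given. In DP the
set stored at each site must be chosen, jointly for all sites and with no loss in cost. The
schemes for unrelated machines of few types~\cite{BW,JM} have multiplicative error, which can be
far larger than $l_{\max}$. Without replication, Shmoys and Tardos~\cite{ST} attain optimal cost
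with blow-up $l_{\max}$.

We use several ideas from earlier work. From~\cite{BRVW} we take the slot relaxation and its
rounding by local search (Lemma~\ref{lem:swap}). Averaging solutions of equal parity appears
there and in~\cite{ES}. Integer variables for groups of similar objects, followed by rounding at
a vertex, are used in~\cite{BCCJZ}; see also~\cite{CEHRW}. Rounding along a sorted order goes
back to~\cite{ST}. Our treatment of very small caches follows the treatment of slow machines
in~\cite{Jansen}.

Section~\ref{sec:def} defines the problem and lists the standard tools. Section~\ref{sec:sites}
proves the result with blow-up $\varepsilon l_{\max}$, and Section~\ref{sec:small} sharpens it
for small caches.

\section{Problem definition}\label{sec:def}

There are $M$ clients and $N$ objects, and all data are rational. Object $o$ has length $l_o>0$.
Client $i$ has capacity $C_i\ge0$ and demand $w_{io}\ge0$ for $o$. A \emph{cache} is a client of
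positive capacity. The distance from client $i$ to cache $j$ is $d_{ji}\ge0$, with $d_{jj}=0$.
Installing $o$ in $j$ costs $f^o_j\ge0$. A \emph{placement} stores each object $o$ in a nonempty
set $S_o$ of caches, at total cost
\[
\sum_o\Big(\sum_i w_{io}\,l_o\min_{j\in S_o}d_{ji}+\sum_{j\in S_o}f_j^o\Big).
\]
The \emph{load} of a cache is the total length stored in it. A placement is feasible if every
cache $j$ has load at most $C_j$. We write $\OPT$ for the least cost of a feasible placement, and
put $\OPT=\infty$ if there is none.

\begin{definition}
Caches $j,j'$ belong to the same \emph{site} if $f_j^o=f_{j'}^o$ for every object $o$, and
$d_{ji}=d_{j'i}$ for every client $i$ that has some positive demand. The number of sites is
$\tau$.
\end{definition}

In particular, a cache that issues requests reaches the other caches of its own site at no cost.
A second copy of an object at one site is useless. The cost of $o$ therefore depends only on its
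\emph{configuration}, the set $c$ of sites that hold it. We denote this cost by $cost_{oc}$. Our
proofs use only the table of these values, which may be arbitrary. An entry $\infty$ forbids the
configuration.

Standard hardness results limit what can be expected, unless $\mathbf P=\mathbf{NP}$. The running
time cannot be polynomial in $1/\varepsilon$, since one site encodes 3-Partition. It cannot be
polynomial in $\tau$, since one object encodes facility location. Finally, the condition on
installation costs cannot be dropped for $\varepsilon<1/2$, even if all distances are zero.
Installation costs can encode restricted assignment with lengths $1,2$ and capacities $2$, which
is NP-hard~\cite{LST}.

We write $a^+=\max\{a,0\}$ and use three classical facts.
\begin{description}
\item[Laminar rounding.] Let a nonnegative vector and two laminar families of sets of coordinates
be given. Consider the vectors for which every coordinate, and the sum over every member of
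either family, lies between the floor and the ceiling of its given value. They form a polytope
with integral vertices~\cite[Chapter 41]{Schrijver}.
\item[Mixed programs.] A mixed integer linear program with $n$ integer variables can be solved in
time $2^{n^{O(1)}}$ times a polynomial in its size~\cite{Lenstra}.
\item[Dirichlet's theorem.] For reals $\alpha_1,\dots,\alpha_n$ and an integer $R\ge1$, there is
an integer $1\le B\le R^n$ such that every $B\alpha_k$ is within $1/R$ of an integer.
\end{description}

\section{Constant number of sites}\label{sec:sites}

We group most of the contents of a site into fractional \emph{blocks} of almost equal length. A
cache is then described by its number of blocks and a remainder of bounded size. In a suitable
solution, the number of blocks in each cache is, up to one, its available space divided by a
common number $g$, the \emph{centre} of the site. If the centres are approximately known, a mixed
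program with a constant number of integer variables can be rounded.

The centres depend on the unknown choice of objects, and trying all combinations would put $\tau$
in the exponent. Instead we solve the program without knowing them. At each site, either the
computed solution reveals the centre, or it is so far from the optimal placement that the average
of the two can be rounded without a known centre.

\subsection{Fractional packings}

Let $I=[\rho_0,\rho_1]$ with $\rho_0>0$. A \emph{supply} has a mass $a_i\ge0$ and a volume
$V_i\in a_iI$, and can be divided into proportional parts. A \emph{demand} has a mass $m_j\ge0$
and a volume limit $L_j\ge0$. A \emph{distribution} gives each demand $j$ parts of total mass
exactly $m_j$. If these parts have volume $V'_j$, the \emph{overflow} of $j$ is $(V'_j-L_j)^+$.
Put
\[
\Hs(\rho)=\sum_i(\rho a_i-V_i)^+,\qquad \Hd(\rho)=\sum_j(\rho m_j-L_j)^+ .
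\]
The first lemma is a form of the classical criterion for majorization~\cite{HLP}.

\begin{lemma}\label{lem:transport}
Let $\sum_jm_j\le\sum_ia_i$ and $E\ge0$. If $\Hd\le\Hs+E$ on $I$, a distribution with total
overflow at most $E$ can be found in polynomial time. Conversely, if some distribution has no
overflow, then $\Hd\le\Hs$.
\end{lemma}
\begin{proof}
Take a distribution that minimizes the sum of squared overflows. Suppose that the set $J$ of
overflowing demands is nonempty, and let $\rho$ be the largest ratio $V_i/a_i$ of a supply used
by $J$. Every supply of smaller ratio is used entirely by $J$. Otherwise, exchanging a small mass
$\gamma$ would lower one square by $\Omega(\gamma)$ and raise at most one other by $O(\gamma^2)$.
Hence $\sum_{j\in J}(\rho m_j-V'_j)=\Hs(\rho)$, and the total overflow is
\[
\sum_{j\in J}(\rho m_j-L_j)-\Hs(\rho)\le E .
\]
Minimizing the total overflow is a linear program. The converse follows from the subadditivity of
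$a\mapsto a^+$.\qed
\end{proof}

A pair $(m,L)$ is \emph{admissible} for $I$ if $L\ge0$, $m$ is an integer and
$\lfloor L/\rho_1\rfloor\le m\le L/\rho_0$. The next lemma produces a centre, in the manner of
the divisor methods of apportionment~\cite{BY}.

\begin{lemma}\label{lem:centre}
Let admissible pairs $(m_i,L_i)$ with weights $\lambda_i>0$ be given. For some $g\in I$, each
weight $\lambda_i$ can be moved to at most two admissible pairs $(m',L_i)$ with
$|m'-L_i/g|\le1$, in such a way that
\begin{enumerate}
\item the weighted sum of the masses is unchanged, and
\item the weighted sum of $(\rho m-L)^+$ does not increase for any $\rho>0$.
\end{enumerate}
If all weights are $1$, none has to be split. The construction takes time polynomial in the input
size and $\max_iL_i/\rho_0$.
\end{lemma}
\begin{proof}
Let $J_i(g)$ be the set of integers that lie between $m_i$ and $L_i/g$, endpoints included, and
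within distance $1$ of $L_i/g$. It consists of one integer or two consecutive ones, and they form
admissible pairs with $L_i$. With $S=\sum_i\lambda_im_i$, consider
\[
\Big\{g\in I:\sum_i\lambda_i\min J_i(g)\le S\Big\}
\quad\text{and}\quad
\Big\{g\in I:\sum_i\lambda_i\max J_i(g)\ge S\Big\}.
\]
Both sets are closed, because $m'\in J_i(g)$ is a closed condition on $g$. By admissibility the
first contains $\rho_1$ and the second contains $\rho_0$. They cover $I$, so they share a point
$g$. The sets $J_i$ change only at the points $L_i/n$ with $n$ an integer, so $g$ can be found
among these points and the ends of $I$. Start with all weights on the values $\min J_i(g)$, and
move them to $\max J_i(g)$ one at a time until the sum is $S$. Unit weights are not split.

Let $m'\in J_i(g)$. Either $m'\le m_i$ or $m'\le L_i/g$, so for $\rho\le g$ we have
$(\rho m'-L_i)^+\le(\rho m_i-L_i)^+$. Symmetrically, for $\rho\ge g$ we have
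$(L_i-\rho m')^+\le(L_i-\rho m_i)^+$. In that case we use the identity
$(\rho m-L)^+=\rho m-L+(L-\rho m)^+$, whose linear part has an unchanged weighted sum.\qed
\end{proof}

\subsection{Blocks and a mixed program}

Each site $t$ has a \emph{unit} $\Delta_t$ such that longer objects are forbidden at $t$. For
Theorem~\ref{thm:main} we take $\Delta_t=l_{\max}$. When discussing a single site, we measure
lengths and capacities in its unit and often omit the index $t$. Thus lengths are at most $1$,
and we may assume $C_j\le N$.

Fix an integer $h\ge2$ and put
\begin{gather*}
\delta=1/h,\qquad R=4h^2,\qquad \eta=2/R,\qquad \beta=R^h+1,\qquad \Lambda=h^2R^{h+1},\\
U=2\Lambda,\qquad W=2\beta^2U,\qquad T=(\Lambda+1)^{h-1}(h\Lambda+1)(2hW+1)(2W+1),\\
E=4TW,\qquad K=3h^2\beta E,\qquad q=2^{\tau+2}h^2,\qquad q'=\tau q^2 .
\end{gather*}
Here $T$ will bound a number of types and $E$ a rounding error. The blow-up of $K$ caches will
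absorb this error. Note that $K=2^{O(h^2\log h)}$.

\paragraph{Blocks.}
An object is \emph{small} if $l_o\le\delta$. The others are \emph{large}, and \emph{class}
$k\in\{1,\dots,h-1\}$ consists of those with $k\delta<l_o\le(k+1)\delta$. A \emph{frame} for a
site consists of integers $1\le B\le R^h$ and $1\le b_k\le hB$, one for each class. The intention
is that $b_k$ objects of class $k$ form a block of length about $B$. From now on
\[
I=[B-\eta,B+\eta]\subseteq[1/2,\beta].
\]
To represent unused space we add a class $0$, with $b_0=1$. It consists of one dummy object of
length $B$, available in any quantity.

Let $Y$ be a nonnegative vector indexed by the large objects and the dummy. We write $Y^k$ for
its restriction to class $k$ and $|Y^k|$ for the sum of the entries of $Y^k$, and put
\[
\mass(Y)=\sum_k|Y^k|/b_k,\qquad \vol(Y)=\sum_ol_oY_o .
\]
Thus mass counts blocks. We call $Y$ a \emph{bundle} if $\vol(Y^k)\in\mass(Y^k)\,I$ for every
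$k$. The bundles form a polyhedral cone. They can serve as supplies in
Lemma~\ref{lem:transport}, and each demand then receives a bundle.

\paragraph{Options.}
A \emph{pattern} is a tuple $p=(r_1,\dots,r_{h-1},v)$ with $r_k\in\{0,\dots,\Lambda\}$ and
$v\in\delta\mathbb Z\cap[0,\Lambda]$. It describes the objects of a cache that are not in blocks:
there are $r_k$ of class $k$, and their total length is at most $v+\delta$. An \emph{option} for
cache $j$ is a triple $\omega=(j,p,m)$ such that $(m,C_j-v)$ is admissible for $I$. We write
$m_\omega=m$ and $L_\omega=C_j-v$. Note that $m_\omega\le2C_j\le2N$.

A site is \emph{big} if it has more than $2K$ caches. Its $K$ largest caches are then \emph{top}
caches, the others are \emph{ordinary}, and $\Gamma$ is the least capacity of a top cache. At a
site that is not big, all caches are top caches. An option is top or ordinary according to its
cache.

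Finally, cut the axis of unscaled lengths at all points $i\Delta_t/q'$, for $1\le i\le q'$ and
all sites $t$, into intervals that are open on the left. The objects with lengths in one interval
form a \emph{cell}.

\paragraph{The program.}
Given a frame for each site, the program MILP minimizes $\sum_{o,c}cost_{oc}x_{oc}$ subject to
$x\ge0$ and $\sum_cx_{oc}=1$, with $x_{oc}=0$ for forbidden configurations. Put
$z_{to}=\sum_{c\ni t}x_{oc}$. Each site $t$ has a weight $\lambda_\omega\ge0$ and a bundle
$Y_\omega$ for each option, and a vector $Z_p\ge0$ on the large objects for each pattern. Let
$n_p$ be the total weight of the options with pattern $p$. The constraints of the site are
\begin{align}
&\textstyle\sum_{\omega\text{ of cache }j}\lambda_\omega=1 &&\text{for each cache }j,\label{c1}\\
&\mass(Y_\omega)=\lambda_\omega m_\omega,\quad \vol(Y_\omega)\le\lambda_\omega L_\omega
 &&\text{for each option }\omega,\label{c2}\\
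&|Z_p^k|=n_pr_k,\quad \vol(Z_p)\le n_p(v+\delta)&&\text{for each $p$ and $k\ge1$},\label{c3}\\
&\textstyle\sum_\omega Y_{\omega,o}+\sum_pZ_{p,o}=z_{to}&&\text{for each large }o,\label{c4}\\
&\textstyle\sum_ol_oz_{to}\le\sum_jC_j .\label{c5}
\end{align}
Only the following quantities are required to be integers:
\begin{enumerate}
\item[(a)] $\sum_{o\in\kappa}x_{oc}$, for each cell $\kappa$ and configuration $c$;
\item[(b)] at each site, the numbers $n_p$ and $\sum_\omega\mass(Y_\omega^k)$, for $0\le k<h$;
\item[(c)] for each top cache $j$, its total weight on each pattern, and its mass
$m_j=\sum_{\omega\text{ of }j}\lambda_\omega m_\omega$.
\end{enumerate}
By (c), a top cache $j$ uses a single pattern, so its options of positive weight have a common
limit $L_j$. There are $2^{O(\tau+h^2\log h)}$ integer variables. All rounding steps below take
time polynomial in the size of MILP and of the solutions being rounded.

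\begin{lemma}\label{lem:structure}
Suppose $\OPT<\infty$. For some choice of frames, MILP has a solution $X^0$ of cost $\OPT$ with
all weights in $\{0,1\}$, in which each site has a centre $g^0\in I$ such that
$|m_\omega-L_\omega/g^0|\le1$ for all options used there.
\end{lemma}
\begin{proof}
Take $x$ from an optimal placement, so that (a) and~\eqref{c5} hold. Fix a site and a class
$k\ge1$. Let cache $j$ hold $y_j$ objects of this class, of total length $V_j$. The pairs
$(y_j,V_j)$ are admissible for $[\delta,1]$. Lemma~\ref{lem:centre} gives $\mu_k\in[\delta,1]$
and integers $y'_j$ with $|V_j-\mu_ky'_j|\le1$. By Lemma~\ref{lem:transport}, the class can be
redistributed fractionally so that cache $j$ holds $y'_j$ objects of total length at most $V_j$.
All objects are distributed, so this length is exactly $V_j$.

Dirichlet's theorem gives a frame with $|B/\mu_k-b_k|\le1/R$ for all $k\ge1$. If $y'_j\ge Rb_k$,
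then
\[
|b_kV_j/y'_j-B|\le b_k/y'_j+1/R\le\eta .
\]
In that case we put a proportional part of the class-$k$ contents of $j$, amounting to
$b_k\lfloor y'_j/b_k\rfloor$ objects, into the bundle of $j$. If $y'_j<Rb_k$ we put in nothing.
Each class thus contributes an integer mass. Fewer than $Rb_k$ objects of class $k$ remain, and
fewer than $\Lambda$ in all. Their numbers, and their total length rounded down to a multiple $v$
of $\delta$, define the pattern of $j$. Summing these remainders over the caches with pattern $p$
gives $Z_p$.

The bundle of $j$ has volume at most $L=C_j-v$. Add whole dummy objects as long as this remains
true. The resulting mass $m$ satisfies $(B-\eta)m\le L<(B+\eta)(m+1)$, so $(m,L)$ is admissible.
Apply Lemma~\ref{lem:centre} to these pairs to obtain $g^0$ and new masses. Then redistribute the
bundles without overflow by Lemma~\ref{lem:transport}. This preserves the total mass of each
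class, so all constraints hold.\qed
\end{proof}

\subsection{Rounding the caches}

Given a solution of MILP, a \emph{block packing} of a site gives each cache $j$ a pattern and a
bundle $Y_j$ of integer mass, with the following properties. Each pattern $p$ is used $n_p$
times, $\sum_jY_j=\sum_\omega Y_\omega$, and
\[
\vol(Y_j)\le C_j-v_j+3\delta,
\]
where $v_j$ is the last entry of the pattern of $j$. At a site that is not big, we obtain one by
summing the bundles of each cache. For the rest of this subsection we fix a big site.

An option is \emph{near} $g\in I$ if
\begin{equation}\label{near}
|m_\omega-L_\omega/g|\le1+UL_\omega/\Gamma .
\end{equation}
Let $\omega=(j,p,m)$ be an ordinary option near $g$. Let $u$ be $gm-L_\omega$ rounded down to a
multiple of $\delta$, and let $e=m-\lfloor C_j/g\rfloor$. Since $L_\omega\le C_j\le\Gamma$, we
have
\[
|u|\le\beta(1+U)+1\le W,\qquad |e|\le2U+2\le W,\qquad m\le2\Gamma .
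\]
The \emph{type} of $\omega$ is $(p,u,e)$, and there are at most $T$ types. Put
$\varphi_\omega(\rho)=(u+m(\rho-g))^+$. Then
\begin{equation}\label{phi}
(\rho m-L_\omega-\delta)^+\le\varphi_\omega(\rho)\le(\rho m-L_\omega)^+ .
\end{equation}

We divide each type into \emph{subtypes} according to $\lfloor\log_{1+\delta/(2W)}m\rfloor$, with
a separate subtype for $m=0$. There are $O(TWh\log(2N))$ subtypes. Options $\omega,\omega'$ of
one subtype satisfy
\begin{equation}\label{close}
|\varphi_\omega(\rho)-\varphi_{\omega'}(\rho)|\le\delta\qquad\text{for }\rho\le g+W/\Gamma .
\end{equation}
Indeed, if $m$ is the smaller of the two masses, the difference is at most
$\delta m|\rho-g|/(2W)$. For $\rho\ge g$ we have $m(\rho-g)\le2W$. For $\rho<g$, either both
values vanish or $m(g-\rho)<u\le W$.

\begin{lemma}\label{lem:options}
Let weights $\lambda$ on the ordinary options near $g$ sum to $1$ for each ordinary cache. We can
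choose an option $\omega_j$ for each ordinary cache so that the following hold.
\begin{enumerate}
\item The number of chosen options of each pattern, type and subtype is the floor or the ceiling
of its total weight.
\item $|\sum_jm_{\omega_j}-\sum_\omega\lambda_\omega m_\omega|\le TW$. The difference is zero if
all types have integer weight.
\item $\sum_j\varphi_{\omega_j}\le\sum_\omega\lambda_\omega\varphi_\omega+E$ on $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sort the options of each type by increasing mass and apply laminar rounding. The first family
groups the options by cache. The second consists of the patterns, the types, the initial segments
of a type that are unions of subtypes, and the initial segments of each subtype. This gives the
first claim. Every initial segment of a type is a disjoint union of at most two members, so its
weight changes by at most $2$.

We have $m=\lfloor C_j/g\rfloor+e$. The first term depends only on the cache, and the second only
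on the type. This gives the second claim.

Consider a function that, on each type, is nonincreasing in $m$ with values in $[0,W]$. On each
type it is a nonnegative combination of indicators of initial segments, with coefficients summing
to at most $W$. Its weighted sum therefore changes by at most $2TW$. For $\rho\le g$,
$\varphi_\omega(\rho)$ is such a function. For $\rho>g$, write
\[
\varphi_\omega(\rho)=u+m(\rho-g)+(-u-m(\rho-g))^+ .
\]
The last term is such a function. The sums of the first two change by at most $TW$ each, since
$\rho-g\le1$. The total change is at most $4TW=E$.\qed
\end{proof}

At a given $\rho$, the error $E$ is absorbed by the blow-up as soon as $K$ caches have
$\varphi(\rho)\ge\delta$. To handle the remaining values of $\rho$, we guess the subtypes of the
first $K$ caches that reach this level.

The \emph{threshold} of a nonempty subtype is the least real $\rho$ at which all its options have
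$\varphi_\omega(\rho)\ge\delta$; it is $\infty$ if $m=0$. Fix a linear order $\prec$ on the
nonempty subtypes by nondecreasing threshold. To \emph{pin} the site at $g$ with a list
$\sigma_1\preceq\dots\preceq\sigma_K$ of subtypes means to add these constraints to MILP:
\begin{itemize}
\item options that are not near $g$, top or ordinary, have weight zero;
\item each type has integer weight;
\item the weight of each subtype $\sigma\prec\sigma_K$ equals its multiplicity in the list, and
the weight of $\sigma_K$ is at least its multiplicity.
\end{itemize}
This adds at most $T$ integer variables. If all options that $X^0$ uses at the site are near $g$,
then $X^0$ satisfies these constraints for some list. It suffices to list the subtypes of its
first $K$ ordinary options in the order $\prec$.

\begin{lemma}\label{lem:pinned}
From a solution that satisfies the constraints of a pinned site, we can compute a block packing
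of that site.
\end{lemma}
\begin{proof}
Choose the options $\omega_j$ by Lemma~\ref{lem:options}. For an ordinary cache, let $m_j$, $L_j$
and $\varphi_j$ be those of $\omega_j$. A top cache keeps its pattern, its limit $L_j$ and its
mass $m_j$, and we put $\varphi_j(\rho)=(\rho m_j-L_j)^+$. Its pair $(m_j,L_j)$
satisfies~\eqref{near} by averaging. All types have integer weight, so the pattern counts and the
total mass are unchanged.

We use the bundles $Y_\omega$ as supplies and the pairs $(m_j,L_j+3\delta)$ as demands. By
Lemma~\ref{lem:transport} and~\eqref{phi}, it suffices to show that
\begin{equation}\label{goal}
\sum_j(\varphi_j(\rho)-2\delta)^+\le\Hs(\rho)\qquad\text{for }\rho\in I .
\end{equation}
Convexity, \eqref{phi} and~\eqref{c2} give
\begin{equation}\label{base}
\sum_{j\text{ top}}\varphi_j+\sum_{\omega\text{ ordinary}}\lambda_\omega\varphi_\omega\le\Hs .
\end{equation}
Hence $\sum_j\varphi_j\le\Hs+E$. Since $K\delta\ge E$, inequality~\eqref{goal} holds whenever $K$
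caches have $\varphi_j(\rho)\ge\delta$. We distinguish three cases.

Suppose $\rho>g+W/\Gamma$. Then $\Gamma>W\ge2\Lambda$, so every top cache has $L_j\ge\Gamma/2$.
By~\eqref{near}, each of the $K$ top caches has
\[
\rho m_j-L_j\ \ge\ \frac{L_j}{\Gamma}\Big(\frac W\beta-\beta U\Big)-\beta
\ \ge\ \beta\Big(\frac U2-1\Big)\ \ge\ \delta .
\]

Suppose $\rho$ is at least the threshold of $\sigma_K$. At least $K$ chosen options have subtypes
$\preceq\sigma_K$, and they all have $\varphi(\rho)\ge\delta$.

In the remaining case~\eqref{close} applies. Each subtype $\succeq\sigma_K$ contains an option
with $\varphi(\rho)<\delta$, so none of its options contributes to the left side of~\eqref{goal}.
In each subtype $\prec\sigma_K$, the number of chosen options equals the weight. By~\eqref{close},
such a subtype contributes no more to the left side of~\eqref{goal} than to that of~\eqref{base}.
The same is true of each top cache, and~\eqref{goal} follows.\qed
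\end{proof}

The second way to obtain a block packing needs no guess of the centre. Suppose $\Gamma>U$, so
that $L_j\ge\Gamma/2$ for all top caches. The \emph{density} of a solution $X$ at the site is
\[
s(X)=\sum_{j\text{ top}}m_j\Big/\sum_{j\text{ top}}L_j .
\]
Two solutions have \emph{equal parity} if their integer variables agree modulo $2$. Their average
is then a solution, and each top cache has the same pattern in both.

\begin{lemma}\label{lem:far}
Let $\Gamma>U$, and let $X,X'$ be solutions of equal parity with $|s(X)-s(X')|\ge4/\Gamma$. Then
we can compute a block packing of the site for $(X+X')/2$.
\end{lemma}
\begin{proof}
We first fill the ordinary caches, leaving a bounded remainder. The supplies are the bundles of
the ordinary options in $(X+X')/2$. By (b) and (c), their total mass $m^\circ$ is an integer, and
so is the weight of each pattern among the ordinary options.

Lemma~\ref{lem:centre} moves the weights of the ordinary options to options near some $g$,
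without changing caches or patterns. Apply Lemma~\ref{lem:options} to the new weights. The chosen
options have the right pattern counts. By~\eqref{c2} and~\eqref{phi}, their masses and limits
satisfy
\[
\sum_jm_j\ge m^\circ-TW,\qquad \sum_j(\rho m_j-L_j-\delta)^+\le\Hs(\rho)+E\quad(\rho\in I).
\]
If $\sum_jm_j>m^\circ$, decrease some of the integers $m_j$ until equality holds. Both
inequalities remain true. Lemma~\ref{lem:transport} now gives bundles of masses $m_j$ whose
overflows $E_j$ above $L_j+\delta$ sum to at most $E$.

At most $hE$ caches have $E_j>\delta$. For each of them, scale its bundle down so as to remove
mass $\min\{m_j,\lceil2E_j\rceil\}$. This removes the overflow, since a unit of mass has volume
at least $1/2$. Every ordinary cache now has integer mass and volume at most $L_j+2\delta$. The
unassigned parts form a bundle $Y^*$ of integer mass at most $TW+2E+hE\le3hE$. Hence
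$\vol(Y^*)\le3h\beta E=K\delta$.

We turn to the top caches. Write $s=s(X)$, $s'=s(X')$ and $L=\sum_{j\text{ top}}L_j$. Let $A$ and
$A'$ be the sums of the bundles of the top options in $X$ and $X'$. They have masses $sL$ and
$s'L$, and volumes at most $L$. The numbers
\[
a_j=L_j(s+s')/2+\mass(Y^*)/K
\]
have an integer sum. Round them up or down to integers $\hat a_j$ with the same sum, and put
\[
\alpha_j=\frac12+\frac{\hat a_j-a_j}{L_j(s'-s)},\qquad
Y_j=\frac{L_j}{L}\big((1-\alpha_j)A+\alpha_jA'\big)+\frac{Y^*}{K}.
\]
Since $L_j|s'-s|\ge2$, we have $0\le\alpha_j\le1$. Thus $Y_j$ is a bundle of mass $\hat a_j$ and
volume at most $L_j+\delta$. Finally $\sum_jL_j\alpha_j=L/2$, so these bundles sum to
$(A+A')/2+Y^*$.\qed
\end{proof}

\subsection{Finding the centres}

If a big site has $\Gamma\le U$, then all its options are near $B$. Indeed, admissibility gives
\[
|m-L/B|\le1+L\Big(\frac1{B-\eta}-\frac1{B+\eta}\Big)\le1+L\le1+UL/\Gamma .
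\]
We try all choices of frames and all ways of pinning these sites at $B$. For each resulting
program we call Algorithm~\ref{alg}, and in the end we keep the cheapest recorded solution. A
site is \emph{open} if it is big and not yet pinned. Prescribing the parity of an integer
variable amounts to replacing it by $2y$ or $2y+1$. The parities fix the patterns of the top
caches, so the density constraints in the algorithm are linear.

\begin{algorithm}[t]
\ForEach{parity vector $\pi$ for which $\mathcal P$ has a solution}{
  $X\gets$ an optimal solution of $\mathcal P$ with parities $\pi$\;
  \ForEach{choice of signs $\chi_t\in\{-1,1\}$ for the open sites}{
    $X'\gets$ an optimal solution of $\mathcal P$ with parities $\pi$ and
    $\chi_t\,(s_t(X')-s_t(X))\ge4/\Gamma_t$ at every open site $t$\;
    if $X'$ exists, record $(X+X')/2$\;
  }
  \ForEach{open site $t$}{
    $g\gets$ the point of $I_t$ for which $1/g$ is closest to $s_t(X)$\;
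    \ForEach{sorted list of $K$ subtypes with respect to $g$}{
      \textsc{Search}($\mathcal P$ with $t$ pinned at $g$ with this list)\;
    }
  }
}
\caption{\textsc{Search}($\mathcal P$)}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:search}
The search takes time $2^{2^{O(\tau+h^2\log h)}}|\mathcal I|^{O(1)}$. For every recorded solution
we can compute a block packing of every site. If $\OPT<\infty$, some recorded solution has cost
at most $\OPT$.
\end{lemma}
\begin{proof}
A recorded solution is the average of two solutions of $\mathcal P$ of equal parity, so it is a
solution of $\mathcal P$. Lemma~\ref{lem:pinned} applies to its pinned sites, and
Lemma~\ref{lem:far} to its open sites.

The solution $X^0$ of Lemma~\ref{lem:structure} is feasible for one of the initial programs. We
show, by induction on the number of open sites, that a call for which $X^0$ is feasible leads to
a recorded solution of cost at most $\OPT$. Let $\pi$ be the parity vector of $X^0$. Then $X$
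exists and costs at most $\OPT$.

Suppose that $|s_t(X^0)-s_t(X)|\ge4/\Gamma_t$ at every open site; this includes the case of no
open sites. For the right signs, $X^0$ is a candidate for $X'$. So $X'$ and the recorded average
cost at most $\OPT$.

Otherwise some open site has $|s(X^0)-s(X)|<4/\Gamma$. Its $K$ top caches have
$|m_j-L_j/g^0|\le1$ and $L_j\ge\Gamma/2$ in $X^0$, so $|s(X^0)-1/g^0|\le2/\Gamma$. Since
$g^0\in I$, the choice of $g$ gives
\[
|1/g-1/g^0|\le|s(X)-1/g^0|\le6/\Gamma\le U/\Gamma .
\]
Hence all options of $X^0$ at this site are near $g$, and $X^0$ is feasible in one of the
recursive calls.

Every program has at most $n=2^{O(\tau+h^2\log h)}$ integer variables. A site has
$2^{O(h^2\log h)}$ frames and, for a given $g$, $O(TWh\log(2N))^K$ lists. Along a branch, each
site is pinned at most once and at most $\tau+1$ parity vectors are chosen. So we solve
$2^{2^{O(\tau+h^2\log h)}}(\log 2N)^{K\tau}$ programs. The inequality $(\ln y)^k\le k!\,y$, valid
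for $y\ge1$, gives the stated time.\qed
\end{proof}

\subsection{Rounding the objects}

A \emph{slot packing} of a site with \emph{slack} $\gamma$ consists of vectors $Q_j\ge0$ on the
large objects such that $\sum_jQ_{j,o}=z_{to}$, every $|Q_j^k|$ is an integer, and
$\vol(Q_j)\le C_j+\gamma$.

\begin{lemma}\label{lem:slots}
A block packing can be turned into a slot packing with slack $5\delta$.
\end{lemma}
\begin{proof}
The matrix with entries $\mass(Y_j^k)$ has integer row sums, and integer column sums by (b).
Round its entries up or down, preserving these sums. In each class, a cache whose entry was
rounded down gives the corresponding proportional part of $Y_j^k$ to a pool. The caches whose
entries were rounded up take proportional parts of this pool.

Over all classes, a cache gives and receives the same mass, which is at most $h$. All ratios of
volume to mass lie in $I$, so its volume grows by at most $2\eta h=\delta$. Now delete the dummy
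objects, and give $Z_p/n_p$ to each cache with pattern $p$. All class counts are integers, and
the volume in cache $j$ is at most $(C_j-v_j+4\delta)+(v_j+\delta)$.\qed
\end{proof}

We next choose one configuration per object. For an assignment $\hat x$, with
$\hat z_{to}=\sum_{c\ni t}\hat x_{oc}$, put
\[
D_t(y)=\sum_{o:\,l_o\le y}(\hat z_{to}-z_{to}),\qquad
G_t(\rho)=\int_0^\rho D_t(y)\,dy=\sum_o(\hat z_{to}-z_{to})(\rho-l_o)^+ ,
\]
where lengths are measured in the unit of site $t$.

\begin{lemma}\label{lem:objects}
From a solution of MILP we can compute an integral assignment $\hat x$ of no greater cost, with
the same totals (a), such that $|D_t|\le2^\tau$ and $|G_t|\le\delta^2/2$ on $[0,1]$ for every
site $t$.
\end{lemma}
\begin{proof}
Sort each cell by length and form a laminar rounding polytope for its variables. One family
groups the variables by object. The other contains, for each configuration, the initial segments
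of the cell. Every point of the product of these polytopes has the same totals (a) as $x$. At
such a point, $D_t$ vanishes at the cell boundaries and $|D_t|\le2^\tau$ everywhere.

Intersect the product with the $\tau q$ linear equations $G_t(i/q)=0$, for $1\le i\le q$ and all
$t$. The intersection contains $x$. Take a cheapest vertex of it. At this vertex
$|G_t|\le2^\tau/q$ on $[0,1]$. The vertex lies on a face of the product of dimension at most
$\tau q$, so it is integral in all but at most $\tau q$ cells.

In each of these cells, pass to a cheapest vertex of the polytope of the cell. This does not
increase the cost. Within $[0,1]$ it changes $D_t$ by at most $2^\tau$, on an interval of length
at most $1/q'$. In the end $|G_t|\le2^\tau/q+\tau q2^\tau/q'=\delta^2/2$.\qed
\end{proof}

The last step is the local search of Buchem et al.~\cite{BRVW}. We include their argument for
completeness.

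\begin{lemma}[\cite{BRVW}]\label{lem:swap}
Given a slot packing of a site with all $z_{to}\in\{0,1\}$, its large objects can be assigned
integrally in polynomial time so that cache $j$ has load at most $\vol(Q_j)+\delta$.
\end{lemma}
\begin{proof}
Give cache $j$ any $|Q_j^k|$ objects of each class $k$. Call $j$ overloaded if its load exceeds
$\vol(Q_j)+\delta$. Draw an arc from $j$ to $j'$ if $j$ holds an object longer than some object
of the same class in $j'$. The level of a cache is its distance from the set of overloaded
caches.

Suppose that this set is nonempty. The caches of finite level hold the shortest objects of every
class, so one of them, $j'$, has load at most $\vol(Q_{j'})$. Swap the two objects that define
the last arc of a shortest path to $j'$. No cache becomes overloaded. The old levels still grow
by at most one along every arc. Indeed, within the class, an object longer than both swapped
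objects lies in a cache of level at least that of $j'$ minus one, and an object shorter than both
lies in a cache of level at most that of $j'$. Hence no level decreases, and the levels change at
most $M^2$ times.

While the levels stay fixed, consider the sum over objects in caches of finite level of the rank
by length times the level. Each swap increases this sum, and it is at most $N^2M$. So the process
ends after polynomially many swaps.\qed
\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$. For non-metric data placement with non-uniform lengths, any number of
clients and $\tau$ sites, there is a deterministic algorithm with running time
\[
2^{2^{O(\tau+\varepsilon^{-2}\log(2/\varepsilon))}}\,|\mathcal I|^{O(1)}
\]
that either reports correctly that no feasible placement exists, or returns a placement of cost
at most $\OPT$ in which every cache $j$ has load at most $C_j+\varepsilon l_{\max}$.
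\end{theorem}
\begin{proof}
Take $h=\lceil7/\varepsilon\rceil$ and run the search. If nothing is recorded, the instance is
infeasible by Lemma~\ref{lem:search}. Otherwise take the cheapest recorded solution. Compute slot
packings $(Q_j)$ by Lemma~\ref{lem:slots}, and an assignment $\hat x$ by Lemma~\ref{lem:objects}.
The cost of $\hat x$ is at most $\OPT$. It remains to pack the objects that $\hat x$ sends to a
site $t$.

Fix a class $k$, and regard its objects as supplies of mass $z_{to}$ and volume $l_oz_{to}$. The
demands $(|Q_j^k|,\vol(Q_j^k))$ are met without overflow, so $\Hd\le\Hs$. Now replace $z$ by
$\hat z$. The class is a union of cells, so its total mass is unchanged. For
$\rho\in[k\delta,(k+1)\delta]$, the value $\Hs(\rho)$ changes by $G_t(\rho)-G_t(k\delta)$, which
is at most $\delta^2$ in absolute value. By Lemma~\ref{lem:transport}, the new supplies can be
distributed with overflow at most $\delta^2$. Doing this for all classes gives a slot packing for
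$\hat z$ with slack $6\delta$. Lemma~\ref{lem:swap} then places the large objects with loads at
most $C_j+7\delta$.

Since $D_t(1)=0$, the total length sent to the site is $\sum_ol_oz_{to}-G_t(1)$. By~\eqref{c5},
this is at most $\sum_jC_j+\delta$. Insert the small objects one at a time. At each step some
cache has load at most $C_j+\delta$, and after receiving the object its load is at most
$C_j+2\delta$. The blow-up is therefore at most $7\delta\Delta_t\le\varepsilon l_{\max}$.\qed
\end{proof}

\section{Small caches}\label{sec:small}

A blow-up of $\varepsilon l_{\max}$ may be many times the capacity of a small cache. We avoid
this by describing the very small caches of a site with linear constraints alone. The objects
left over when these constraints are rounded fit into the blow-up of the largest cache.

\begin{theorem}\label{thm:min}
Let $0<\varepsilon\le1$. For non-metric data placement with non-uniform lengths, any number of
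clients and $\tau$ sites, there is a deterministic algorithm with running time
$f(\tau,\varepsilon)|\mathcal I|^{O(1)}$, for a computable function $f$, that either reports
correctly that no feasible placement exists, or returns a placement of cost at most $\OPT$ in
which every cache $j$ has load at most $C_j+\varepsilon\min\{l_{\max},C_j\}$.
\end{theorem}
\begin{proof}
Put $\gamma=1/\lceil7/\varepsilon\rceil$. For an integer power $C$ of $1+\gamma$, a
\emph{filling} of $C$ is a multiset $F$ of such powers from $(\gamma C,C]$ whose sum $\|F\|$ is
at most $C$. The number $P$ of fillings depends only on $\gamma$. Put
\[
\zeta=\frac{\gamma^2}{8(P+4^{\tau+1})},\qquad
\Delta_t=\min\big\{l_{\max},\ \max_{j\text{ at site }t}C_j\big\}.
\]
No feasible placement stores an object longer than $\Delta_t$ at $t$, so we forbid this.

Split each site into a \emph{minor part}, consisting of the caches with $C_j\le\zeta\Delta_t$,
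and a \emph{main part}, consisting of the others. The largest cache is in the main part. We treat
the parts as $2\tau$ sites, with unit $\Delta_t$ for both parts of $t$ and with the inherited
costs. We forbid configurations that use both parts of a site, and we forbid objects longer than
$\zeta\Delta_t$ in its minor part. This does not change $\OPT$. The main parts are treated as in
Section~\ref{sec:sites}, with $h=\lceil7/(\gamma\zeta)\rceil$.

For a minor part $t$, round lengths down and capacities up to powers of $1+\gamma$. Let $M_C$
caches have rounded capacity $C$, and let $F_\ell$ be the multiplicity of $\ell$ in $F$. In place
of \eqref{c1}--\eqref{c5}, (b) and (c), we use continuous variables $\nu_{CF}\ge0$ and
$\xi_{CF\ell}\ge0$. The first counts the caches of capacity $C$ with filling $F$. The second
counts the objects of rounded length $\ell\le\gamma C$ in these caches, and is zero for larger
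$\ell$. We require
\begin{gather*}
\sum_F\nu_{CF}=M_C,\qquad \sum_\ell\ell\,\xi_{CF\ell}\le\nu_{CF}(C-\|F\|),\\
\sum_{o\text{ of rounded length }\ell}z_{to}\ \le\ \sum_{C,F}(\nu_{CF}F_\ell+\xi_{CF\ell}).
\end{gather*}
An optimal placement satisfies these constraints, and they are preserved by averaging. So the
search, with only main parts counted as big sites, and Lemma~\ref{lem:objects} work as before. We
obtain $\hat x$ of cost at most $\OPT$. The proof of Theorem~\ref{thm:main} packs the main parts
with blow-up at most $\gamma\zeta\Delta_t\le\gamma\min\{l_{\max},C_j\}$.

In a minor part we reserve places for objects as follows. For each pair $(C,F)$ with
$\nu_{CF}\ge1$, give $\lfloor\nu_{CF}\rfloor$ caches the filling $F$, together with
$\xi_{CF\ell}/\nu_{CF}$ fractional places of each length $\ell$. The places lost have total
rounded length at most $C$ for each pair $(C,F)$.

Apply laminar rounding to the fractional places. One family groups them by length. The other
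contains, for each cache, the initial segments in order of decreasing length. At most one place
of each length is lost. By summation by parts, the rounded load of a cache grows by at most
$\gamma C$. After the places are filled with objects, cache $j$ has true load at most
$(1+\gamma)^3C_j\le C_j+\varepsilon C_j$. This is the required bound, since $C_j\le l_{\max}$ in
a minor part.

By the bound on $D_t$, applied with $2\tau$ sites, passing from $z$ to $\hat z$ adds at most
$2\cdot4^\tau$ objects of each rounded length. All rounded lengths and capacities in the minor
part are at most $(1+\gamma)\zeta\Delta_t$. The powers of $1+\gamma$ up to this bound sum to at
most $(1+\gamma)^2\zeta\Delta_t/\gamma$. So the objects without a place have total true length at
most
\[
(1+\gamma)^3\,(P+2\cdot4^\tau+1)\,\zeta\Delta_t/\gamma\ \le\ \gamma\Delta_t .
\]
Store them in the largest cache $j$ of the same original site, which does not change the cost.
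For this cache $\Delta_t=\min\{l_{\max},C_j\}$, and its total blow-up is at most
$2\gamma\Delta_t$.\qed
\end{proof}

\section{Concluding Remarks}

Optimal cost with an arbitrarily small blow-up can be attained for any number of clients,
provided that the caches lie at a constant number of sites. Since the table of configuration
costs is arbitrary, both theorems also cover the $k$-median variant, in which object $o$ may have
at most $k_o$ copies. It suffices to forbid the configurations with more than $k_o$ sites. A
distant server that holds all objects is modelled by giving the empty configuration a finite
cost.

We do not know whether the dependence on $\tau$ and $1/\varepsilon$ can be made singly
exponential. Our proof also does not cover page placement with an unbounded number of caches.
There each cache must choose which clients to serve, so the cost of an object no longer depends
only on the sites that hold it.

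\begin{thebibliography}{99}

\bibitem{ABPZ} E.~Angel, E.~Bampis, G.G.~Pollatos, V.~Zissimopoulos: Optimal data placement on
networks with constant number of clients. arXiv:1004.4420 (2010)

\bibitem{BR} I.~Baev, R.~Rajaraman: Approximation algorithms for data placement in arbitrary
networks. In: SODA (2001)

\bibitem{BRS} I.~Baev, R.~Rajaraman, C.~Swamy: Approximation algorithms for data placement
problems. SIAM J. Comput. 38 (2008)

\bibitem{BY} M.L.~Balinski, H.P.~Young: Fair Representation. Yale University Press (1982)

\bibitem{BW} V.~Bonifaci, A.~Wiese: Scheduling unrelated machines of few different types.
arXiv:1205.0974 (2012)

\bibitem{BCCJZ} H.~Brinkop, H.~Chen, L.~Chen, K.~Jansen, G.~Zhang: Approximation algorithms for
integer programming with resource augmentation. arXiv:2512.24302

\bibitem{BRVW} M.~Buchem, L.~Rohwedder, T.~Vredeveld, A.~Wiese: Additive approximation schemes
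for load balancing problems. In: ICALP (2021). Full version: arXiv:2007.09333

\bibitem{CEHRW} J.~Cslovjecsek, F.~Eisenbrand, C.~Hunkenschr\"oder, L.~Rohwedder, R.~Weismantel:
Block-structured integer and linear programming in strongly polynomial and near linear time.
In: SODA (2021)

\bibitem{ES} F.~Eisenbrand, G.~Shmonin: Carath\'eodory bounds for integer cones. Oper. Res.
Lett. 34 (2006)

\bibitem{Etesami} S.R.~Etesami: An improved $(1+2e)$-approximation algorithm for metric data
placement. arXiv:2611.13224 (2026)

\bibitem{HLP} G.H.~Hardy, J.E.~Littlewood, G.~P\'olya: Inequalities. Cambridge University Press
(1934)

\bibitem{Jansen} K.~Jansen: An EPTAS for scheduling jobs on uniform processors: using an MILP
relaxation with a constant number of integral variables. SIAM J. Discrete Math. 24 (2010)

\bibitem{JM} K.~Jansen, M.~Maack: An EPTAS for scheduling on unrelated machines of few different
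types. arXiv:1701.03263 (2017)

\bibitem{JOS} K.~Jansen, F.~Ohnesorge, B.~Schumacher: A constructive FPT algorithm for integer
cone optimization with convex costs. arXiv:2609.31328 (2026)

\bibitem{KPR} M.R.~Korupolu, C.G.~Plaxton, R.~Rajaraman: Placement algorithms for hierarchical
cooperative caching. J. Algorithms 38 (2001)

\bibitem{Lenstra} H.W.~Lenstra, Jr.: Integer programming with a fixed number of variables.
Math. Oper. Res. 8 (1983)

\bibitem{LST} J.K.~Lenstra, D.B.~Shmoys, \'E.~Tardos: Approximation algorithms for scheduling
unrelated parallel machines. Math. Program. 46 (1990)

\bibitem{PS} J.~Pint\'er, R.~Stangl: Homogeneous network caching is fixed-parameter tractable
parameterized by the number of caches. arXiv:2604.17546 (2026)

\bibitem{Schrijver} A.~Schrijver: Combinatorial Optimization: Polyhedra and Efficiency. Springer
(2003)

\bibitem{ST} D.B.~Shmoys, \'E.~Tardos: An approximation algorithm for the generalized assignment
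problem. Math. Program. 62 (1993)

\end{thebibliography}
\end{document}
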